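# The Query Complexity of Active Learning for Conditional Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment with a distributional output reveals the law of the response at one condition. It does not reveal which responses at different conditions belong to the same individual. The posterior variance of the transport Neural Tangent Kernel (tNTK), recently proposed for choosing such experiments, controls the error when this pairing is known. We determine how many conditions are needed when it is not.

We first prove a square-root law. For every linearized generator, sampling $n$ conditions according to the tNTK diagonal gives Wasserstein error $O(n^{-1/2})$, with no separate dependence on the output dimension, the number of parameters or the pool size. No adaptive rule improves this law by more than logarithms, even for kernels whose posterior variance vanishes after $O(\log n)$ queries.

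We then find the optimal rate, over all adaptive strategies, for generators that are $s$-smooth in a $k$-dimensional condition. It is
$$n^{-s/k}+n^{-\frac1k-\frac{s-1}{2s}},$$
up to one logarithm when $s=k/2$. The missing pairing therefore changes the exponent exactly when $s>\max(1,k/2)$. A grid supplemented by random conditions attains this rate, while a grid alone cannot beat $n^{-1/k}$ at any smoothness. In output dimension at least five, we also obtain the optimal rate for any number of samples per condition.

## 1 Introduction

Perturbation screens measure a population of cells under each of many conditions. Only a small fraction of the possible conditions can be tested, so a conditional generative model is used to predict the rest. The design question is how many conditions to test, and which ones.

Ryu, Cho and Lopez [1] posed this as an active learning problem. They introduced the transport Neural Tangent Kernel (tNTK) and showed that its diagonal bounds the Fréchet variance of a prediction under small parameter perturbations. They then select conditions that minimize the associated Gaussian process (GP) posterior variance. Huynh and van der Schaar [2] use a related GP construction to select time points. Both methods perform well empirically. This leaves open what Wasserstein error any acquisition rule can guarantee after $n$ experiments.

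Regression theory does not answer this question, because the measurements are destructive. A generator describes how each individual would respond to every condition, but an experiment returns only one marginal. Even for linear responses, recovering the other marginals is a tomography problem, and finitely many projections leave part of a measure invisible [3].

We give upper bounds for this problem, together with lower bounds that hold against every adaptive, randomized strategy. The tNTK diagonal does control the error, in every output dimension. Its posterior variance does not: it can be zero while the error of every method is nearly $n^{-1/2}$. For smooth generators we obtain the exact exponent. To our knowledge, these are the first matching bounds on the number of actively chosen conditions.

Section 2 gives the setting and earlier work. Section 3 states the square-root law and shows on an additive example that it is sharp. Section 4 gives the optimal rates for smooth generators and a strategy that attains them. Proofs appear in the appendices.

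## 2 Background

### 2.1 Conditional Generative Models and the tNTK

A transport-based generator defines $\mu(x)=T(x)_\#\nu$, where $x\in\mathcal X$ is a condition, $\nu$ is a base measure and $T(x)$ takes values in $\mathbb R^d$. For $Y\sim\nu$, we call the random function $f(x)=T(x)(Y)$ the *response curve*. Thus $\mu(x)$ is the law of $f(x)$.

Let $T_0$ be a fitted network and let $J(x,y)\in\mathbb R^{d\times p}$ be its parameter Jacobian. We assume that $T_0(x)$ and $J(x,\cdot)$ belong to $L^2(\nu)$. The tNTK of [1] is
$$K(x,x')=\int \operatorname{Tr}\big[J(x,y)^\top J(x',y)\big]\,d\nu(y).$$
Its noise-free posterior variance given $S=\{x_1,\dots,x_n\}$ is
$$\sigma^2(x\mid S)=\min_{\alpha\in\mathbb R^n}\int\Big\|J(x,y)-\sum_i\alpha_iJ(x_i,y)\Big\|_F^2\,d\nu(y).\tag{1}$$
The same $y$ appears in every term. Hence (1) measures the error of predicting an individual's response from that individual's responses at $x_1,\dots,x_n$. We call such data *paired*.

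### 2.2 Active Learning from Snapshots

A *strategy* chooses $x_1,\dots,x_n$ one at a time, using randomness and all earlier observations. Repeats are allowed. At $x_t$ it receives a *snapshot*, which consists of $N$ fresh independent samples from $\mu(x_t)$, or of the law itself when $N=\infty$. It then returns an estimate $\hat\mu$. For $q\in\{1,2\}$ its risk is
$$\mathcal R_q=\Big(\mathbb E\int_{\mathcal X}W_q^q\big(\hat\mu(x),\mu(x)\big)\,dx\Big)^{1/q},$$
where $dx$ is the uniform probability measure on $\mathcal X$. We write $\mathcal R_q^*(\mathcal G;n,N)$ for the infimum over strategies of the worst risk over a class $\mathcal G$. Note that $\mathcal R_1\le\mathcal R_2$.

Earlier rates for distributional outputs concern prescribed designs. Park, Moon and Kim [4] obtain minimax Wasserstein rates from independent condition–response pairs, for smoothness at most one in the condition. For time series, Lavenant et al. [5] prove consistency of an entropic estimator on path space. Yao et al. [6] bound the Hellinger error of smoothed marginals in terms of the numbers of snapshots and samples. Kim [7] obtains minimax forecasting rates for constant-velocity particles at equally spaced times. Laws on smooth curves also underlie Wasserstein splines [8, 9], and Chewi et al. [10] prove second-order interpolation bounds for Gaussian curves. For scalar regression on Hölder classes, adaptivity does not improve the minimax rate [11].

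## 3 A Square-Root Law for the Transport NTK

### 3.1 A guarantee in every output dimension

Let $\mathcal X$ be a finite pool. Let $\mathcal L_B$ be the class of families
$$\mu(x)=\operatorname{Law}\big(T_0(x)(Y)+J(x,Y)\vartheta\big),\qquad Y\sim\nu,\quad|\vartheta|\le B,$$
where the joint law of $(Y,\vartheta)$ is otherwise arbitrary. A constant $\vartheta$ gives the linearized model of [1]. A random $\vartheta$ also allows subpopulations to respond differently. The tNTK does not distinguish these cases: if we partition the noise space and give each part its own copy of the parameters, $K$ is unchanged. With paired data, (1) gives error at most $B\sigma(x\mid S)$ throughout $\mathcal L_B$.

**Theorem 1 (Square-root law).** *Draw $n$ conditions independently, with probabilities proportional to $\sqrt{K(x,x)}$, and observe their exact snapshots. There is an estimator such that, for every $\mu\in\mathcal L_B$,*
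$$\mathcal R_1\le\frac{CB}{\sqrt n}\int_{\mathcal X}\sqrt{K(x,x)}\,dx,\tag{2}$$
*where $C$ is a universal constant.*

The proof is in Appendix A. Before any experiment, the error at $x$ is at most $B\sqrt{K(x,x)}$. Theorem 1 says that $n$ unpaired snapshots divide the average of this bound by $\sqrt n$, up to a constant. The proof writes the cumulative Wasserstein error as a martingale evaluated along a single response curve. It therefore pays for the complexity of one curve, and the complexity of the space of distributions does not enter.

### 3.2 Additive example

Consider combinations of $k$ perturbations whose effects add within each individual. Take $\mathcal X=\{0,1\}^k$, $d=1$, $T_0=0$ and $J(x,y)=(1,x^\top)$, so that $K(x,x')=1+x^\top x'$. After the $k+1$ conditions $0,e_1,\dots,e_k$, the posterior variance is zero everywhere and every conditional mean is known. The distributions take much longer to learn.

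**Theorem 2 (Adaptivity does not beat the square-root law).** *In the additive model, for $1\le n\le2^{k-1}/(k+1)$,*
$$\frac{c}{\sqrt n\,\log(2n)}\le\mathcal R_1^*(\mathcal L_1;n,\infty)\le C\sqrt{\frac kn},$$
*where $c,C>0$ are universal.*

The proof is in Appendix B.2. Take the smallest admissible $k$, which has order $\log(2n)$. Then (2) is sharp up to a factor $\log^{3/2}(2n)$ for a kernel of logarithmic rank. In particular, no bound that vanishes with the posterior variance (1) can hold for snapshots.

## 4 Optimal Rates for Smooth Generators

### 4.1 The number of conditions and the number of samples

Now let $\mathcal X=[0,1]^k$ and $s\ge1$. Let $\mathcal F_s$ be the Hölder ball of maps $f:\mathcal X\to[0,1]^d$. Precisely, the partial derivatives of each coordinate of orders $1,\dots,\lceil s\rceil-1$ are bounded by $1$. Those of order $\lceil s\rceil-1$ are $(s-\lceil s\rceil+1)$-Hölder with constant $1$.

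Let $\mathcal G_s$ be the class of generators, with any base measure, whose response curves lie in $\mathcal F_s$. No regularity in the noise variable is assumed. For a fixed $b\ge3$, let $\mathcal G_s^b$ be the subclass in which every $\mu(x)$ has a density between $1/b$ and $b$ on $[0,1]^d$. In this section, implicit constants depend only on $k,d,s,b$. Put
$$\varepsilon_n=n^{-s/k}+n^{-\frac1k-\frac{s-1}{2s}}.$$

**Theorem 3 (Minimax rate of active learning).** *Suppose that $s\ne k/2$ or $s=1$.*

*(a) In every output dimension $d\ge1$,*
$$\mathcal R_1^*(\mathcal G_s;n,\infty)\asymp\mathcal R_2^*(\mathcal G_s^b;n,\infty)\asymp\varepsilon_n.$$

*(b) If $d\ge5$, then for all $n,N\ge1$,*
$$\mathcal R_2^*(\mathcal G_s^b;n,N)\asymp\varepsilon_n+(nN)^{-\frac{s}{sd+k}}.$$

*The upper bounds are attained by a nonadaptive randomized design. If $s=k/2>1$, the lower bounds hold as stated, and the upper bounds hold with $\varepsilon_n\log(2n)$ in place of $\varepsilon_n$.*

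The lower bounds are proved in Appendix B.4 and the upper bounds in Appendix C.

The first term of $\varepsilon_n$ is the classical interpolation rate, which applies to paired data. The second term dominates exactly when $s>\max(1,k/2)$. Its exponent increases to $\frac12+\frac1k$ as $s\to\infty$, so the benefit of smoothness is bounded. Part (b) shows that further samples stop improving the rate once $N$ reaches $\varepsilon_n^{-(d+k/s)}/n$.

For paired data, a regular grid is rate-optimal. For snapshots, it makes no use of smoothness beyond the first derivative.

**Proposition 1 (Failure of grids).** *Let $m\ge1$ be an integer. Suppose that every condition queried by a strategy has its first coordinate in $(2m)^{-1}\mathbb Z$. Then its worst risk $\mathcal R_1$ over $\mathcal G_s^b$ is at least $c/m$, even with exact snapshots.*

The proof is in Appendix B.5. Predicting by the nearest grid point attains this order on a grid of $m^k$ points. Table 1 compares the three rates.

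| Data and design | $1<s<k/2$ | $s>\max(1,k/2)$ | $k=1,\ s=2$ |
|---|---|---|---|
| Paired data, best design | $n^{-s/k}$ | $n^{-s/k}$ | $n^{-2}$ |
| Snapshots, best design | $n^{-s/k}$ | $n^{-1/k-(s-1)/(2s)}$ | $n^{-5/4}$ |
| Snapshots, regular grid | $n^{-1/k}$ | $n^{-1/k}$ | $n^{-1}$ |

*Table 1: Minimax error with $n$ exactly observed conditions.*

### 4.2 An Optimal Strategy

The strategy maintains weights $p$ on a finite set of candidate response curves. These weights induce a distribution $p(x)$ at each condition. They are used only to predict the *change* in distribution between $x$ and its nearest grid point $g(x)$.

**Algorithm 1: Learning from a grid and random conditions**

1. Query a grid of spacing $h\asymp n^{-1/k}$ and estimate $\mu$ on it.
2. For $t=1,\dots,\lfloor n/3\rfloor$:
   - Query a uniformly random $x_t$, and also $g(x_t)$.
   - Find a dual potential separating the predicted change $p(x_t)-p(g(x_t))$ from the observed change.
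   - Update $p$ by mirror descent on this potential, regularized by a sum of entropies at dyadic resolutions.
3. At a test condition $x$, add the average predicted change to the estimate at $g(x)$. Project the result onto the admissible distributions.

A curve moves by $O(h)$ between $x$ and $g(x)$, so resolutions much coarser than $h$ do not contribute. The error has the form
$$r+n^{-1/2}\sum_{r\le2^{-j}\lesssim h}2^{-j}\sqrt{H_j},\tag{3}$$
where $r$ is the finest resolution and $H_j\asymp2^{jk/s}$ is the metric entropy of $\mathcal F_s$. The finest scale dominates when $s<k/2$, and the coarsest when $s>k/2$.

Several ingredients are borrowed. Learning a distribution by multiplicative updates on query answers follows Hardt and Rothblum [12]. Chaining in online learning and multiscale entropies appear in [13, 14]. Correcting a grid approximation by random sampling goes back to Bakhvalov [15]. The step specific to transport is Lemma 3, which bounds changes of marginals by relative entropies of curve weights.

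## 5 Discussion

The results separate two uses of the tNTK. Its diagonal yields a guarantee for unpaired data in every output dimension. Its posterior variance describes the paired problem, which can be polynomially easier or exactly solvable. This is consistent with the theorem of [1], which assumes a given Gaussian parameter posterior. It also leaves room for the empirical gains reported there, since our lower bounds concern worst-case rates.

The lower bounds use the fact that a snapshot need not determine the generator. If the truth is known to be smooth in a canonical parameterization, such as its quantile or Brenier maps, then exact snapshots determine those maps and the paired theory applies.

Our estimators are not computationally efficient in general. We also leave open the logarithm at $s=k/2$, the $W_2$ rate without density bounds, and the finite-sample rate for $d\le4$.

---

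# Supplementary Materials

Appendix A proves the square-root law. Appendix B proves all lower bounds. Appendix C specifies and analyzes Algorithm 1.

## A Proof of Theorem 1

We use a reduction to a Bayesian problem as in [16], and a martingale complexity in the spirit of [17]. We also use Talagrand's comparison inequality [18, Section 8.6]. It states that if a centered process $(Z_u)_{u\in S}$, indexed by a Euclidean set, satisfies
$$\mathbb P(|Z_u-Z_v|>t)\le2e^{-t^2/(8|u-v|^2)},\tag{4}$$
then $\mathbb E\sup_SZ_u\le C\,\mathbb E\sup_S\langle G,u\rangle$ for a standard Gaussian vector $G$.

Put $\bar\kappa=\int\sqrt{K(x,x)}\,dx$ and $w(x)=\bar\kappa/\sqrt{K(x,x)}$. Where $K(x,x)=0$, all members of $\mathcal L_B$ agree, and the estimators below make no error. We may therefore assume $B\bar\kappa>0$. Set $\eta=B\bar\kappa/\sqrt n$.

**Step 1: Reduction to a finite Bayesian problem.** The distributions occurring in $\mathcal L_B$ have uniformly bounded second moments, so they form a totally bounded set for $W_1$. Partition it into finitely many Borel cells of diameter at most $\eta$. Our estimator will use only the cell containing each snapshot.

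Call two members of $\mathcal L_B$ equivalent if they occupy the same cell at every $x$. Choose representatives $\mu^1,\dots,\mu^M$ of the finitely many classes. Replacing the truth by its representative changes the risk by at most $\eta$.

Consider estimators that map the design and the observed cells to a mixture of the representatives. They form a compact convex set of finite dimension, on which each risk is continuous and convex. By the minimax theorem, it suffices to bound the optimal Bayes risk for every prior on the index $I\in\{1,\dots,M\}$.

**Step 2: Posterior means.** Let $\mathcal H_t$ be generated by the entire design and the first $t$ observed cells. Put $\bar\mu_t(x)=\mathbb E[\mu^I(x)\mid\mathcal H_t]$. The function $\bar\mu_t$ does not depend on $x_{t+1},\dots,x_n$. Convexity of $W_1$ gives $W_1(\bar\mu_t(x_t),\mu^I(x_t))\le\eta$.

Since $w$ is the importance weight for the design, the estimator $n^{-1}\sum_t\bar\mu_{t-1}$ has Bayes risk at most
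$$\eta+\frac1n\sum_{t=1}^n\mathbb E\big[w(x_t)W_1\big(\bar\mu_t(x_t),\bar\mu_{t-1}(x_t)\big)\big].\tag{5}$$

**Step 3: Evaluation along one curve.** Choose an $\mathcal H_t$-measurable $1$-Lipschitz function $\varphi_t$ with $\varphi_t(0)=0$ and
$$\int\varphi_t\,d\big(\bar\mu_t(x_t)-\bar\mu_{t-1}(x_t)\big)=W_1\big(\bar\mu_t(x_t),\bar\mu_{t-1}(x_t)\big).$$
Put $\bar\varphi_t(z)=\mathbb E[\varphi_t(z)\mid\mathcal H_{t-1}]$.

Given $I$, draw one pair $(Y,\vartheta)$ from the law defining $\mu^I$, independently of the design. Let $f$ be its response curve. The conditional law of $f(x_t)$ given $\mathcal H_j$ is $\bar\mu_j(x_t)$. Therefore, conditionally on the design,
$$\mathbb E\varphi_t(f(x_t))=\mathbb E\!\int\!\varphi_t\,d\bar\mu_t(x_t),$$
$$\mathbb E\bar\varphi_t(f(x_t))=\mathbb E\!\int\!\bar\varphi_t\,d\bar\mu_{t-1}(x_t)=\mathbb E\!\int\!\varphi_t\,d\bar\mu_{t-1}(x_t).$$
The sum in (5) thus equals $\mathbb EZ_Y(\vartheta)$, where
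$$Z_y(\theta)=\sum_tw(x_t)\,(\varphi_t-\bar\varphi_t)\big(T_0(x_t)(y)+J(x_t,y)\theta\big).$$

**Step 4: Gaussian comparison.** Fix $y$ and the design. Then $Z_y(\theta)$ is a sum of martingale differences. It depends on $\theta$ only through $u=(u_t)_t$, where $u_t=w(x_t)J(x_t,y)\theta$. Its $t$-th term is $2$-Lipschitz in $u_t$, so Azuma's inequality gives (4). Hence
$$\mathbb E\sup_{|\theta|\le B}Z_y(\theta)\le CB\Big(\sum_tw(x_t)^2\|J(x_t,y)\|_F^2\Big)^{1/2}.$$
The law of $Y$ is $\nu$ for every value of $I$, so $Y$ is independent of $I$ and the design. Integrate over $y$, using Jensen's inequality and $w(x)^2K(x,x)=\bar\kappa^2$. This gives $\mathbb EZ_Y(\vartheta)\le CB\bar\kappa\sqrt n$. Substitution in (5) proves the theorem. ∎

## B Lower Bounds

### B.1 Adaptive linear measurements

The following lemma is a version, for bounded priors, of the Gaussian method for randomized lower bounds [19].

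**Lemma 1.** *Let $\zeta$ be uniform on $[-1,1]^D$ and let $\mathsf U$ be a $D\times D$ unitary matrix. Suppose that a randomized procedure adaptively observes at most $D/2$ real linear functionals of $\zeta$ and returns $\hat a\in\mathbb C^D$. Then $\mathbb E\|\mathsf U\zeta-\hat a\|_1\ge cD$ for a universal $c>0$.*

*Proof.* Condition on the procedure's randomness, and extend it arbitrarily to answers that cannot arise from the cube. Fix $\rho>0$ with $4e\rho^2\le1$.

An $\ell_1$ ball of radius $\rho D$ in $\mathbb C^D$ is covered by $64^D$ Euclidean balls of radius $\rho\sqrt{2D}$. To see this, center the ball at the origin and round real and imaginary parts toward zero to multiples of $\rho$. The resulting vectors in $\mathbb Z^{2D}$ have $\ell_1$ norm at most $2D$. There are at most $2^{2D}\binom{4D}{2D}\le64^D$ such vectors.

First suppose that $\zeta$ is standard Gaussian. By induction on the measurements, its conditional law given the answers is a Gaussian with identity covariance on an affine subspace of dimension $j\ge D/2$. A ball of radius $t$ has probability at most $(et^2/j)^{j/2}$ under this law. Consequently
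$$\mathbb P\big(\|\mathsf U\zeta-\hat a\|_1\le\rho D\big)\le64^D(4e\rho^2)^{D/4}.$$
The uniform density on the cube is at most $3^D$ times the Gaussian density. Under the uniform prior, the same event therefore has probability at most $\big(192(4e\rho^2)^{1/4}\big)^D$. This is at most $1/2$ for a small universal $\rho$. ∎

### B.2 Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, let $m\ge1$ be the least integer with $2^m\ge2n(m+1)$. Then $m\le k$, $2^m<4nm$ and $m\asymp\log(2n)$.

Let $\zeta$ be uniform on $[-1,1]^D$ with $D=2^m$, indexed by $v\in\{0,1\}^m$. Given $\zeta$, draw $V$ uniformly from $\{0,1\}^m$. Draw $U\in\{0,1\}$ with $\mathbb P(U=0\mid V)=(1+\zeta_V)/2$. Set
$$\vartheta=(U,V,0,\dots,0)/\sqrt{m+1},$$
so that $|\vartheta|\le1$.

Write $x'$ for the first $m$ coordinates of $x$. The snapshot at $x$ is determined by the $m+1$ sums $\sum_{v:\,v\cdot x'=i}\zeta_v$, for $0\le i\le m$. Any strategy can therefore be simulated with $n(m+1)\le D/2$ linear measurements.

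The function $\varphi(z)=\cos(\pi\sqrt{m+1}\,z)$ is $\pi\sqrt{m+1}$-Lipschitz, and
$$\int\varphi\,d\mu(x)=2^{-m}\sum_v\zeta_v(-1)^{v\cdot x'}=2^{-m/2}(\mathsf U\zeta)_{x'},$$
where $\mathsf U$ is the normalized Hadamard matrix. For each value of the last $k-m$ coordinates, apply Lemma 1 to $\hat a_{x'}=2^{m/2}\int\varphi\,d\hat\mu(x)$. The Bayes risk is at least
$$\frac{c\,2^{-m/2}}{\pi\sqrt{m+1}}\gtrsim\frac1{\sqrt n\log(2n)}.\qquad∎$$

### B.3 Generators with one complex observation per snapshot

We next construct smooth generators whose exact snapshots reveal only one complex number each. Subpopulations with different velocities carry a fine periodic pattern, and a snapshot shows only the superposition of these patterns.

Divide $[0,1]^k$ into $L^k$ cubes $w$ of side $1/L$, with centers $x_w$. Fix a smooth function $0\le\omega\le1$, supported in $(-\frac12,\frac12)^k$ and equal to $1$ on $[-\frac14,\frac14]^k$. Put $\omega_w(x)=\omega(L(x-x_w))$. When $L=1$, we also allow $\omega_w\equiv1$.

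**Lemma 2.** *There is $c_0=c_0(k,s)\in(0,\frac1{20}]$ with the following property. Fix $0<\delta\le c_0L^{-s}$ and a random vector $V\in\mathbb R^k$ with $\|V\|_1\le\frac1{16}$. For measurable complex functions $G_w$ with $|G_w|\le1$, put*
$$A(x)=\mathbb E\big[G_w(V)e^{-2\pi iV\cdot x/\delta}\big],\qquad x\in w.$$
*Each family $(G_w)$ defines a generator in $\mathcal G_s^b$ such that:*

*(i) $\mu(x)$ depends on $(G_w)$ only through $A(x)$.*

*(ii) There is a map $\mathsf A$ from distributions to $\mathbb C$, depending only on $\delta$, such that $W_1(\rho,\mu(x))\ge c\delta\,|\mathsf A(\rho)-A(x)|$ for every $\rho$ whenever $\omega_w(x)=1$.*

*Proof.* **Step 1: Construction.** Let $U$ be uniform on $[\frac18,\frac78]$, independent of $V$. Given $(U,V)$, draw independent $\Theta_w\in[0,1]$ with densities
$$\theta\mapsto1+\operatorname{Re}\big(G_w(V)e^{2\pi i(U/\delta+\theta)}\big).$$
Fix a smooth function $0\le\chi\le1$, supported in $[\frac14,\frac34]$ and equal to $1$ on $[\frac13,\frac23]$. With $Z_x=U+V\cdot x$, define
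$$F(x)=Z_x+\delta\chi(Z_x)\sum_w\omega_w(x)\Theta_w.$$
The first coordinate of the response curve is $F$ with probability $\frac12$. Otherwise it is a constant drawn uniformly from $[0,1]$. The other coordinates are independent uniform constants.

The function $F$ takes values in $[0,1]$. Derivatives of $F(x)-Z_x$ of order $j$ are $O(\delta L^j)$. By interpolation, the seminorms defining $\mathcal F_s$ are $O(\delta L^s)$ for this difference. The curves thus lie in $\mathcal F_s$ when $c_0$ is small.

**Step 2: The marginals.** Fix $x\in w$. If $z\in[\frac14,\frac34]$, then $z-V\cdot x$ always lies in the support of $U$. On this range, $(Z_x,\Theta_w)$ therefore has density
$$\tfrac43\Big(1+\operatorname{Re}\big(A(x)e^{2\pi i(z/\delta+\theta)}\big)\Big).\tag{6}$$
Outside this range $F(x)=Z_x$, whose law does not involve $(G_w)$. This proves (i).

The joint density of $(Z_x,\Theta_w)$ is at most $\frac83$ everywhere. For small $c_0$, the map $z\mapsto z+\delta\chi(z)\omega_w(x)\theta$ has derivative at least $\frac23$. Hence $F(x)$ has density at most $4$, and $\mu(x)$ has density in $[\frac12,\frac52]$.

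**Step 3: Separation.** Suppose that $\omega_w(x)=1$. If $F(x)\in[\frac25,\frac35]$, then $\chi(Z_x)=1$ and $F(x)=Z_x+\delta\Theta_w$. By (6), the first marginal of $\mu(x)$ has density
$$\tfrac76+\tfrac23\operatorname{Re}\big(A(x)e^{2\pi it/\delta}\big),\qquad t\in[\tfrac25,\tfrac35].$$
Choose a subinterval $I$ of length at least $\frac1{10}$ with endpoints in $\delta\mathbb Z$. The function $\varphi(z)=\delta(e^{-2\pi iz_1/\delta}-1)\mathbf 1_I(z_1)$ is $2\pi$-Lipschitz, and
$$\int\varphi\,d\mu(x)=\delta|I|\big(\tfrac13A(x)-\tfrac76\big).$$
Thus (ii) holds with $\mathsf A(\rho)=\frac72+\frac{3}{\delta|I|}\int\varphi\,d\rho$. ∎

### B.4 Lower bounds in Theorem 3

It suffices to bound $\mathcal R_1$ from below on $\mathcal G_s^b$. A lower bound for exact snapshots also holds for finite $N$, since samples can be simulated from the law.

**Step 1: A prior for the second term of $\varepsilon_n$.** Set
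$$L=\lceil(4n)^{1/(ks)}\rceil,\qquad m=\lceil L^{s-1}/c_0\rceil,\qquad v=\frac1{16k},\qquad\delta=\frac{v}{2Lm}.$$
Then $\delta\le c_0L^{-s}$ and $D:=(Lm)^k\ge4n$.

Let $V$ be uniform on $[0,v]^k$. Divide this cube into $m^k$ equal subcubes, indexed by $j\in\{0,\dots,m-1\}^k$. For $\zeta$ uniform on $[-1,1]^D$, apply Lemma 2 with $G_w(V)=\zeta_{w,j}e^{2\pi iV\cdot x_w/\delta}$ on subcube $j$. Writing $u=v(x-x_w)/\delta$, we obtain
$$A(x)=m^{-k}S(u/m)\sum_j\zeta_{w,j}e^{-2\pi ij\cdot u/m},\qquad S(y)=\int_{[0,1]^k}e^{-2\pi it\cdot y}\,dt.$$
By Lemma 2(i), any strategy can be simulated with $2n\le D/2$ real linear measurements of $\zeta$.

**Step 2: Its Bayes risk.** The region $\|x-x_w\|_\infty\le1/(4L)$, on which $\omega_w=1$, corresponds to $\|u\|_\infty\le m/2$. On it, $|S(u/m)|\ge(2/\pi)^k$.

Write $u=\tau+l$, with $\tau\in[-\frac m2,-\frac m2+1)^k$ and $l\in\{0,\dots,m-1\}^k$. For each $\tau$, the matrix $m^{-k/2}(e^{-2\pi ij\cdot(\tau+l)/m})_{l,j}$ is unitary. Let $\mathsf U_\tau$ be block diagonal, with one such block for each $w$. Then
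$$A(x)=m^{-k/2}S(u/m)(\mathsf U_\tau\zeta)_{w,l},\qquad dx=2^{-k}D^{-1}\,d\tau.$$
Put $(\hat a_\tau)_{w,l}=m^{k/2}\mathsf A(\hat\mu(x))/S(u/m)$. Lemma 2(ii) and Lemma 1 show that the Bayes risk is at least a constant times
$$\frac{\delta m^{-k/2}}D\int\mathbb E\|\mathsf U_\tau\zeta-\hat a_\tau\|_1\,d\tau\gtrsim\delta m^{-k/2}\asymp n^{-\frac1k-\frac{s-1}{2s}}.$$

**Step 3: A prior for the remaining terms.** These terms follow from a standard hypercube argument. For any integer $L\ge1$, put $1/\delta=\lceil CL^s\rceil$ with $C$ large. Tile $[0,1]^d$ by cubes $Q=y_Q+[0,\delta]^d$. Fix a nonzero smooth $\psi$ supported in $(0,1)^d$ with $|\partial_1\psi|\le\frac12$. For independent fair bits $\beta_{w,Q}$ and uniform noise $y\in[0,1]^d$, let
$$T(x)(y)=y+\delta\sum_{w,Q}\beta_{w,Q}\,\omega_w(x)\,\psi\big((y-y_Q)/\delta\big)e_1.$$
The curves lie in $\mathcal F_s$. Each $T(x)$ preserves every cube $Q$, and $\mu(x)$ has density in $[\frac23,2]$.

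Let $\rho_1$ be the density of $y+\psi(y)e_1$. Let $\varphi_0$ be a positive multiple of $\rho_1-1$ that is $1$-Lipschitz, extended by zero outside the unit cube. Put $\varphi_Q(z)=\delta\varphi_0((z-y_Q)/\delta)$. When $\omega_w(x)=1$,
$$\int\varphi_Q\,d\mu(x)=c_1\delta^{d+1}\beta_{w,Q},\qquad c_1=\int\varphi_0\rho_1>0.$$
Every signed sum of the $\varphi_Q$ is $1$-Lipschitz. With $\hat\beta_Q(x)=(c_1\delta^{d+1})^{-1}\int\varphi_Q\,d\hat\mu(x)$, it follows that
$$W_1(\hat\mu(x),\mu(x))\ge c_1\delta^{d+1}\sum_Q|\hat\beta_Q(x)-\beta_{w,Q}|.\tag{7}$$

**Step 4: Counting revealed bits.** An exact snapshot can be simulated by revealing the $\delta^{-d}$ bits of one cube $w$. A single sample can be simulated by revealing its noise $y$ and one bit.

Suppose that $L^k\ge2n$, or that $N$ is finite and $L^k\delta^{-d}\ge2nN$. Then at least half of the bits are never revealed. These remain fair given the transcript, so each contributes at least $\frac12$ in expectation to the sum in (7). Integrating over $x$ gives Bayes risk $\gtrsim\delta$. The choices $L\asymp n^{1/k}$ and $L\asymp(nN)^{1/(sd+k)}$ give $n^{-s/k}$ and $(nN)^{-s/(sd+k)}$, respectively. ∎

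### B.5 Proof of Proposition 1

Apply Lemma 2 with $L=1$, $\omega_w\equiv1$, $M=\lceil1/c_0\rceil$ and $\delta=1/(16Mm)$. Let $V=\pm e_1/16$ with equal probabilities. The two choices $G(V)=\pm\operatorname{sign}(V_1)$ give
$$A^\pm(x)=\mp i\sin(2\pi Mmx_1).$$
Both vanish at every permitted query, so the two generators produce identical data. By Lemma 2(ii) and the triangle inequality, their risks sum to at least $c\delta\int|A^+-A^-|\,dx\gtrsim1/m$. ∎

## C Upper Bounds in Theorem 3

We treat two cases together. In the case $q=1$, the class is $\mathcal G_s$ and $N=\infty$. In the case $q=2$, the class is $\mathcal G_s^b$, and $d\ge5$ if $N<\infty$. We may assume $n\ge3$.

### C.1 Discretization and dual norms

**Scales.** Put $n'=\lfloor n/3\rfloor$ and $1/h=\lfloor(n')^{1/k}\rfloor$. Tile $\mathcal X$ by cubes of side $h$. The grid consists of their centers, and $g(x)$ is the center of the cube containing $x$.

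Let $r_j=2^{-j}$. Let $r=r_{j_1}$ be the smallest dyadic number with
$$r\ge\max\big\{h^s,(nN)^{-s/(sd+k)}\big\}.\tag{8}$$
Let $j_0\le j_1$ be the largest integer with $r_{j_0}\ge\max(h,r)$. All sums over $j$ run from $j_0$ to $j_1$.

**Candidate curves.** By [20], $\mathcal F_s$ has an $(r_j/4)$-net in the supremum norm with at most $e^{H_j}$ elements, where $H_j=Cr_j^{-k/s}\ge1$. Let $\mathcal A$ be the finest of these nets. Link each element of a net to a nearest element of the next coarser net. This gives nested partitions $\mathcal P_j$ of $\mathcal A$. The partition $\mathcal P_j$ has at most $e^{H_j}$ cells, each of diameter at most $r_j$, and $\mathcal P_{j_1}$ consists of singletons.

For $a\in\mathcal A$, let $\kappa_a(x)$ be the uniform law on the dyadic cube of side $r$ in $[0,1]^d$ that contains $a(x)$. For weights $p$ on $\mathcal A$, define the linear maps
$$p(x)=\sum_ap_a\kappa_a(x),\qquad\Delta_xp=p(x)-p(g(x)).$$
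Similarly, put $\Delta_x\mu=\mu(x)-\mu(g(x))$. Let $p^*$ be the law of an element of $\mathcal A$ nearest to the true response curve.

For $q=1$, let $\mathcal C$ be the simplex of probability weights. For $q=2$, also require every $p(x)$ to have density at most $3^db$. The set $\mathcal C$ is compact and convex. It contains $p^*$, because rounding a curve moves its value by at most $r$. We discard any $a$ that has weight zero throughout $\mathcal C$.

**Test functions.** For $q=1$, the test functions are the Lipschitz functions on $[0,1]^d$, and $[\varphi]$ denotes the Lipschitz constant.

For $q=2$, let $(e_u)_{u\in\mathbb N_0^d}$ be the orthonormal cosine basis of $L^2([0,1]^d)$, with Neumann eigenvalues $\lambda_u=\pi^2|u|^2$. The test functions are spanned by the $e_u$ with $0<|u|\le1/r$, and $[\varphi]=\|\nabla\varphi\|_{L^2}$. Sums over $u$ below run over this range.

For a signed measure $\sigma$ of mass zero, put $\|\sigma\|=\sup_{[\varphi]\le1}\int\varphi\,d\sigma$. For $q=2$, this seminorm comes from the bilinear form
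$$\langle\sigma,\sigma'\rangle=\sum_u\lambda_u^{-1}\int e_u\,d\sigma\int e_u\,d\sigma'.$$

**Two standard facts.** For each test function there is $M_\varphi\ge0$ such that, for $z,z'$ outside a null set,
$$|\varphi(z)-\varphi(z')|\le|z-z'|\big(M_\varphi(z)+M_\varphi(z')\big).\tag{9}$$
For $q=1$, take $M_\varphi=[\varphi]$, with no exceptional set. For $q=2$, Hajłasz's characterization of Sobolev functions [21] gives (9) with $\|M_\varphi\|_{L^2}\lesssim[\varphi]$.

Call a distribution on $[0,1]^d$ *admissible* if $q=1$, or if $q=2$ and its density lies in $[1/b,b]$. For admissible $\rho,\rho'$,
$$W_q(\rho,\rho')\lesssim\|\rho-\rho'\|+r.\tag{10}$$
For $q=1$ this is Kantorovich duality. For $q=2$, the Benamou–Brenier formula along the linear interpolation gives $W_2\le\sqrt b\,\|\rho-\rho'\|_{\dot H^{-1}}$; see [22]. The frequencies $|u|>1/r$ contribute at most $r\|\rho-\rho'\|_{L^2}\lesssim r$ to this norm.

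### C.2 Entropy controls changes of marginals

Write $\mathrm{KL}_j(p,p')$ for the relative entropy between the laws that $p$ and $p'$ induce on $\mathcal P_j$.

**Lemma 3.** *For all $p,p'\in\mathcal C$, all $x\in\mathcal X$ and all test functions $\varphi$:*

*(i) $\|p^*(x)-\mu(x)\|\lesssim r$.*

*(ii) $\big|\int\varphi\,d\Delta_x(p-p')\big|\le C_1[\varphi]\sum_jr_j\sqrt{\mathrm{KL}_j(p,p')}$, where $C_1=C_1(k,d,s,b)$.*

*(iii) If $q=2$, then $\big|\int\varphi\,d\Delta_x(p-p')\big|\lesssim\|\varphi\|_{L^2}\sqrt{\mathrm{KL}_{j_1}(p,p')}$.*

*Proof.* The construction couples $p^*(x)$ and $\mu(x)$ within distance $O(r)$. Apply (9) to this coupling, using the density bounds when $q=2$. This proves (i).

**Step 1: A martingale representation.** Draw $a$ from $\bar p=(p+p')/2$, and write $\|\cdot\|_2$ for the norm of $L^2(\bar p)$. Put
$$\ell(a)=\int\varphi\,d\big(\kappa_a(x)-\kappa_a(g(x))\big),\qquad\upsilon(a)=\frac{p_a-p'_a}{\bar p_a}.$$
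The integral in (ii) and (iii) equals $\mathbb E[\ell\upsilon]$. Let $E_j$ be conditional expectation given $\mathcal P_j$, and set $E_{j_0-1}=0$. Since the partitions are nested,
$$|\mathbb E[\ell\upsilon]|=\Big|\sum_j\mathbb E\big[(E_j\ell-E_{j-1}\ell)\,E_j\upsilon\big]\Big|\le\sum_j\|\ell-E_{j-1}\ell\|_2\,\|E_j\upsilon\|_2.\tag{11}$$
Write $p[P]$ for the mass of a cell $P$. Then
$$\|E_j\upsilon\|_2^2=2\sum_{P\in\mathcal P_j}\frac{(p[P]-p'[P])^2}{p[P]+p'[P]}\le4\sum_{P\in\mathcal P_j}\Big(\sqrt{p[P]}-\sqrt{p'[P]}\Big)^2\le4\,\mathrm{KL}_j(p,p').\tag{12}$$

**Step 2: Oscillation within cells.** Put $\Gamma(a)=\int M_\varphi\,d\big(\kappa_a(x)+\kappa_a(g(x))\big)$. Then $\|\Gamma\|_2\lesssim[\varphi]$. This is immediate for $q=1$. For $q=2$, it follows from Jensen's inequality and the density bounds on $\bar p(x)$ and $\bar p(g(x))$.

The curves are uniformly Lipschitz, so (9) gives $|\ell(a)|\lesssim(h+r)\Gamma(a)$. Thus $\|\ell\|_2\lesssim r_{j_0}[\varphi]$.

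If $a$ and $a'$ lie in one cell of $\mathcal P_j$, then (9) gives
$$|\ell(a)-\ell(a')|\lesssim r_j\big(\Gamma(a)+\Gamma(a')\big).$$
Taking $a'$ to be a conditionally independent copy of $a$ within its cell yields $\|\ell-E_j\ell\|_2\lesssim r_j[\varphi]$. Inserting these bounds and (12) into (11) proves (ii).

**Step 3: The $L^2$ bound.** For $q=2$, Jensen's inequality and the density bounds also give $\|\ell\|_2\lesssim\|\varphi\|_{L^2}$. Cauchy–Schwarz and (12) at level $j_1$ prove (iii). ∎

### C.3 Analysis of Algorithm 1

**Step 1: The update.** Define
$$\Lambda=\sum_jr_j\sqrt{H_j},\qquad\gamma=\frac{nr^2}{H_{j_1}},\qquad c_j=\frac{4C_1^2\Lambda r_j}{\sqrt{H_j}}+\gamma\mathbf 1_{\{j=j_1\}}.$$
The regularizer and its Bregman divergence are
$$\Psi(p)=\sum_jc_j\sum_{P\in\mathcal P_j}p[P]\log p[P],\qquad D_\Psi=\sum_jc_j\mathrm{KL}_j.$$
These choices give
$$\sum_j\frac{r_j^2}{c_j}\le\frac1{4C_1^2},\qquad\max_{\mathcal C}\Psi-\min_{\mathcal C}\Psi\le\sum_jc_jH_j\lesssim\Lambda^2+nr^2.\tag{13}$$

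For a signed measure $\sigma$ of mass zero, choose a test function $\varphi_\sigma$ with
$$[\varphi_\sigma]\le\|\sigma\|,\qquad\int\varphi_\sigma\,d\sigma\ge\tfrac12\|\sigma\|^2.$$
For $q=1$, rescale an element of a fixed countable dense family of $1$-Lipschitz functions, so that the choice is measurable. For $q=2$, use the linear choice $\varphi_\sigma=\sum_u\lambda_u^{-1}\big(\int e_u\,d\sigma\big)e_u$.

Start from $p^0=\arg\min_{\mathcal C}\Psi$. In round $t$, the true residual is $\sigma_t=\Delta_{x_t}p^{t-1}-\Delta_{x_t}\mu$. Let $\hat\sigma_t$ be the same expression with the two fresh snapshots, viewed as empirical measures when $N<\infty$, in place of $\mu$. Set
$$\ell_t(p)=\int\varphi_{\hat\sigma_t}\,d\Delta_{x_t}p,\qquad p^t=\arg\min_{p\in\mathcal C}\big\{\ell_t(p)+D_\Psi(p,p^{t-1})\big\}.$$
All iterates are strictly positive, because $\mathcal C$ contains a strictly positive vector and $t\log t$ has slope $-\infty$ at zero. Including the grid, the strategy uses at most $3n'\le n$ queries.

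**Step 2: Sampling noise.** Write $\varphi_{\hat\sigma_t}=\varphi_{\sigma_t}+\xi_t$. If $N=\infty$, then $\xi_t=0$. Otherwise $\xi_t$ is centered given the past and $x_t$. Since $\int e_u^2\,d\mu(x)\le b$ and $d\ge5$,
$$\mathbb E\|\xi_t\|_{L^2}^2\le\frac{2b}N\sum_u\lambda_u^{-2}\lesssim\frac{r^{4-d}}N.$$
By (8), $H_{j_1}\lesssim nNr^d$. Hence
$$\mathbb E\|\xi_t\|_{L^2}^2/\gamma\lesssim r^2.\tag{14}$$

**Step 3: Learning the changes.** Put $a_t=\|\sigma_t\|$ and $D_t=D_\Psi(p^t,p^{t-1})$. The first-order optimality condition for $p^t$ gives
$$\ell_t(p^{t-1}-p^*)\le D_\Psi(p^*,p^{t-1})-D_\Psi(p^*,p^t)+\ell_t(p^{t-1}-p^t)-D_t.\tag{15}$$
Apply Lemma 3(ii) to $\varphi_{\sigma_t}$ and Lemma 3(iii) to $\xi_t$. By Cauchy–Schwarz and (13),
$$\ell_t(p^{t-1}-p^t)-D_t\le\frac{a_t}2\sqrt{D_t}+C\|\xi_t\|_{L^2}\sqrt{D_t/\gamma}-D_t\le\frac{a_t^2}8+\frac{C'\|\xi_t\|_{L^2}^2}\gamma.$$
On the left side of (15), the noise has mean zero. Lemma 3(i) then gives
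$$\mathbb E\,\ell_t(p^{t-1}-p^*)\ge\mathbb E\big[\tfrac12a_t^2-Cra_t\big]\ge\tfrac14\mathbb Ea_t^2-C'r^2.$$

Sum (15) over $t$. Optimality of $p^0$ gives $D_\Psi(p^*,p^0)\le\Psi(p^*)-\Psi(p^0)$. Together with (13) and (14), this yields
$$\frac1{n'}\sum_t\mathbb Ea_t^2\lesssim\frac{\Lambda^2}n+r^2.$$
The condition $x_t$ is uniform and independent of $p^{t-1}$. By convexity, the average $\hat p=\frac1{n'}\sum_tp^{t-1}$ therefore satisfies
$$\mathbb E\int\|\Delta_x\hat p-\Delta_x\mu\|^2\,dx\lesssim\frac{\Lambda^2}n+r^2.\tag{16}$$

**Step 4: Estimation on the grid.** We construct $\tilde\mu$ such that
$$\mathbb E\int\|\tilde\mu(g(x))-\mu(g(x))\|^2\,dx\lesssim r^2.\tag{17}$$
For $N=\infty$, use the snapshots themselves.

For finite $N$, write the empirical measure at a grid point $g$ as $\mu(g)+\eta_g$. Let $\tilde p$ minimize $\sum_g\|p(g)-\mu(g)-\eta_g\|^2$ over $\mathcal C$, and put $\tilde\mu(g)=\tilde p(g)$. Compare the objective at $\tilde p$ with its value at $p^*$. Using $\mathbb E\eta_g=0$ and Lemma 3(i), we find that the left side of (17) is at most
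$$Cr^2+2\,\mathbb E\max_{a\in\mathcal A}h^k\sum_g\langle\eta_g,\kappa_a(g)\rangle.$$

For each $a$, the expression being maximized is an average of $Nh^{-k}\asymp nN$ independent centered variables. Since $|e_u|\le2^{d/2}$, their variances are $O(\sum_u\lambda_u^{-2})=O(r^{4-d})$. Their absolute values are $O(\sum_u\lambda_u^{-1})=O(r^{2-d})$. Bernstein's inequality and a union bound show that the expected maximum is at most a constant times
$$\sqrt{\frac{r^{4-d}H_{j_1}}{nN}}+\frac{r^{2-d}H_{j_1}}{nN}\lesssim r^2.$$
This proves (17).

**Step 5: Conclusion.** Form the signed measure $\tilde\mu(g(x))+\Delta_x\hat p$, which has mass one. Its difference from $\mu(x)$ is the sum of the errors in (16) and (17).

Let $\hat\mu(x)$ be an admissible distribution whose distance to this measure, in $\|\cdot\|$, is within $r$ of the infimum. It can be chosen measurably from a countable dense family. Since $\mu(x)$ is admissible, the triangle inequality and (10) give
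$$\mathcal R_q\lesssim r+\Lambda/\sqrt n.$$

It remains to bound $\Lambda\asymp\sum_jr_j^{1-k/(2s)}$. By (8), $r^{-k/(2s)}\le h^{-k/2}\le\sqrt n$. There are three cases.

- If $r\ge h$, the sum has one term, and $\Lambda/\sqrt n\lesssim r$. This case includes $s=1$.
- If $r<h$ and $s\ne k/2$, the sum is geometric, and $\Lambda/\sqrt n\lesssim r+n^{-1/2}h^{1-k/(2s)}$.
- If $r<h$ and $s=k/2$, the sum has $O(\log n)$ bounded terms, and $\varepsilon_n\asymp n^{-1/2}$.

Finally,
$$r\asymp n^{-s/k}+(nN)^{-s/(sd+k)},\qquad n^{-1/2}h^{1-k/(2s)}\asymp n^{-\frac1k-\frac{s-1}{2s}}.$$
This proves the upper bounds and completes the proof of Theorem 3. ∎
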